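# The worst-case loss from limited switching in optimal control of pure jump Markov processes with noise-free observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Calvia's discounted control problem, a pure jump Markov process $X$ is observed through $Y=h(X)$, and the value is defined by means of relaxed controls. We ask how much is lost when the expected discounted number of switches is at most $N$. Suppose that the actions produce at most $m$ different rate transition measures and that every level set of $h$ has at most $d$ points, where $2\le m,d\le\infty$. For bounded and normalized rates and costs, we prove that the worst-case loss equals, up to absolute constants,
$$\min\Big\{\frac1N,\ \frac m{N^2},\ \frac{d\log d}{N^2}\Big\}.$$
Ordinary controls achieve the upper bound, and the lower bound holds even for piecewise constant relaxed controls. The factor $\log d$ is forced by finite chains with a continuum of actions. For a single model with countably many states, no rate better than $1/N$ holds for all initial laws.

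**Keywords:** partial observation, pure jump processes, relaxed controls, switching, lower bounds.

**AMS 2020:** 93E20, 60J76, 49M25.

## 1. Introduction

This paper studies how well a partially observed system can be controlled by someone who seldom changes action. The model is that of Calvia [4], which extends the finite-state model of [3]. An unobserved pure jump process $X$ moves in a Polish space $I$, and the controller sees $Y_t=h(X_t)$. A control $\mathbf u$ is predictable for the filtration of $Y$ and takes values in the probability measures on a compact action space $U$. It determines the jump rates of $X$ and the cost
$$J(\mu,\mathbf u)=\mathrm E^{\mathbf u}_\mu\int_0^\infty e^{-\beta t}\int_U f(X_t,u)\,\mathbf u_t(du)\,dt ,\tag{1.1}$$
where $\mu$ is the initial law. The value $V(\mu)$ is the infimum of $J(\mu,\cdot)$.

Such relaxed controls are a technical device. In [4, Introduction and Remark 4.2], ordinary controls are recovered from them by approximation, without a rate. We determine how far this statement can be improved.

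Allow the controller $N$ switches, counted with discount and in expectation. Let $m$ bound the number of different rate transition measures, and let $d$ bound the size of the level sets of $h$, with $2\le m,d\le\infty$. Theorem 5.1 shows that, among models with $\beta=1$, jump rates at most $3$ and $|f|\le1$, the largest loss has order
$$\mathsf e(N)=\min\Big\{\frac1N,\ \frac m{N^2},\ \frac{d\log d}{N^2}\Big\},\tag{1.2}$$
uniformly in $N$, $m$ and $d$. The result has three consequences.

- With an unrestricted action space, the worst case improves on first order only when $N$ exceeds a constant times $d\log d$. Both bounds contain the logarithm, although the filter has only $d-1$ degrees of freedom on each level set.
- The passage from the finite state spaces of [3] to the general ones of [4] costs a full order of convergence. One countable model already shows this (Theorem 5.2).
- Piecewise constant *relaxed* controls have the same worst-case order as ordinary ones. A controller who mixes actions does not learn which of them caused an observed jump, and this can cancel the advantage of mixing.

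The closest earlier results concern deterministic systems. Sager, Bock and Diehl [11] round relaxed controls with first-order error. Pietrus and Veliov [10] and Veliov [12] study reachable sets under piecewise constant controls, and [12] obtains orders above one under additional conditions. Caponigro, Ghezzi, Piccoli and Trélat [6] obtain rates for a total variation penalty, assuming controllability and some structure of the optimal control. For fully observed finite-state jump processes, Zhong and Ouyang [14] compute the first-order loss when actions change only on a fixed grid. That loss comes from reacting late to jumps, whereas our controller may react at once. We know of no earlier matching bounds in the size of the model.

The logarithmic lower bound comes from a chain in which about $d\log d$ tracking problems share about $d$ hidden states. They are arranged along block Hadamard bases of decreasing sparsity scale. For the matching upper bound we follow a partition function along the volume-preserving flow of state and costate. The logarithm then appears as $\log d!$.

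Some ingredients are borrowed. The sampling in Lemma 4.2 is the idea of Campbell's random compiler [5]. Childs, Ostrander and Su [7] showed that randomization improves the dependence of product formulas on the number of terms. Lemma 4.3 combines dyadic rounding, as in [9], with a rounding error of constant variance, as in dithered quantization [13]. Lemma 4.4 uses two standard smoothing devices, sup-convolution and the replacement of a maximum by an exponential integral.

Section 2 formulates the problem. Section 3 constructs the examples, Section 4 proves the upper bounds, and Section 5 combines them.

### 1.1. Notation

Measures act on the left of kernels and functions, so $\rho p=\int p\,d\rho$. We write $|\rho|$ for the total variation norm, $\|p\|$ for the supremum norm or the induced operator norm, and $|\cdot|_2$ for the Euclidean norm. The set of probability measures on $E$ is $\mathcal P(E)$, and $x^-=\max\{-x,0\}$. The constants $c,C>0$ may change from line to line. They are absolute except in Section 4. Statements in [4] are numbered as in its arXiv version.

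## 2. Formulation of the problem

The spaces $I$ and $O$ are Polish, $h:I\to O$ is Borel, and $U$ is compact metric. Under a control $\mathbf u$, the jump measure of $X$ has compensator $\int_U\lambda(X_{t-},u,dz)\,\mathbf u_t(du)\,dt$.

**Assumption 2.1.** The kernel $\lambda$ and the function $f$ are Borel, $\lambda(x,u,\{x\})=0$, $\lambda(x,u,I)\le\Lambda$, $|f|\le C_f$, and $\beta>0$.

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the jump times of $Y$. As in [4], on $(\tau_n,\tau_{n+1}]$ an admissible control is a Borel function of time and of the history $(Y_0,\tau_1,Y_{\tau_1},\dots,\tau_n,Y_{\tau_n})$. Together with $\mu$, it determines the law of $X$ uniquely [8].

**Definition 2.1.** A *step control* is an admissible control whose paths are almost surely left-continuous and piecewise constant, with finitely many jumps in bounded intervals. It is *ordinary* if its values are Dirac measures. Its *switching count* is
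$$S(\mu,\mathbf u)=1+\mathrm E^{\mathbf u}_\mu\sum_{t>0}e^{-\beta t}\,\mathbf 1_{\{\mathbf u_{t+}\ne\mathbf u_t\}}.$$
For $N\ge1$ put
$$\mathcal L_N(\mu)=\inf\{J(\mu,\mathbf u)-V(\mu):\ \mathbf u\text{ an ordinary step control},\ S(\mu,\mathbf u)\le N\}.$$
The same infimum over all step controls is denoted by $\mathcal L^{\rm rel}_N(\mu)$. Thus $\mathcal L^{\rm rel}_N\le\mathcal L_N$.

**Definition 2.2.** Let $m,d\in\{2,3,\dots,\infty\}$. A model has *size $(m,d)$* if the family $\{\lambda(\cdot,u,\cdot):u\in U\}$ has at most $m$ elements and every level set of $h$ has at most $d$ points. The value $\infty$ imposes no restriction. The class $\mathcal C(m,d)$ consists of the models of size $(m,d)$ that satisfy Assumption 2.1 with $\beta=1$, $\Lambda=3$ and $C_f=1$.

All our examples also satisfy the continuity hypotheses of [4]: $u\mapsto\lambda(x,u,\cdot)$ is continuous in total variation and $f$ is uniformly continuous.

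## 3. Lower bounds

### 3.1. Blind models and their lifts

We first reduce the task to ordinary controls in models without observations. A *blind model* consists of:

- a finite set $E$ and an initial law $\mu$ on it;
- an action space $U=\{1,\dots,M\}\times K$, where $K$ is a compact interval or a point;
- jump rates with total at most $2$, depending on the action $(j,v)$ only through $j$;
- a cost $f$ with $|f|\le1$, continuous and convex in $v$.

Its controls are deterministic Borel maps $\alpha:[0,\infty)\to\mathcal P(U)$. Let $J^b(\alpha)$ and $S^b(\alpha)$ be the cost and the switching count with discount rate $2$. Let $V^b$ be the infimum of $J^b$ over ordinary step controls. The classical chattering lemma, which is also a special case of Lemma 4.2, gives $J^b(\alpha)\ge V^b$ for every $\alpha$.

The *lift* of a blind model has $\beta=1$ and
$$I=E\cup\big(\{0,1\}^M\times\{0,1\}\big).$$
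The set $E$ is one level set of $h$, and $h(s,i)=s$ on the new states. Rates and costs within $E$ are retained. In addition, under $(j,v)$ the process leaves $E$ at rate $1$ and jumps to $(s,s_j)$, where $s$ is uniform on $\{0,1\}^M$. The new states are absorbing, with
$$f((s,i),(j,v))=\mathbf 1_{\{i\ne s_j\}}.$$
The lift belongs to $\mathcal C(m,d)$ whenever $M\le m$ and $\#E\le d$.

**Lemma 3.1.** *The lift has value $V(\mu)=V^b$. For each step control $\mathbf u$ of the lift, the blind model has an ordinary step control $\hat\alpha$ such that*
$$S^b(\hat\alpha)\le S(\mu,\mathbf u),\qquad J^b(\hat\alpha)-V^b\le C\,\big(J(\mu,\mathbf u)-V(\mu)\big).$$

*Proof.* The time $\tau_1$ is exponential with rate $1$. Up to that time, any admissible $\mathbf u$ equals a deterministic control $\alpha$. Put $\alpha^j_t=\alpha_t(\{j\}\times K)$ and $\vartheta_t=1-\max_j\alpha_t^j$.

Given $\tau_1=t$ and the observed vector $s$, the hidden bit equals $1$ with probability $r=\sum_j\alpha^j_ts_j$. Nothing more is observed, so the conditional expected running cost is afterwards at least $\min\{r,1-r\}\ge r(1-r)$. The average of $r(1-r)$ over $s$ is $\frac14\big(1-\sum_j(\alpha_t^j)^2\big)\ge\vartheta_t/4$. Hence
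$$J(\mu,\mathbf u)\ge J^b(\alpha)+\frac14\int_0^\infty e^{-2t}\vartheta_t\,dt.\tag{3.1}$$
If $\alpha$ is ordinary, keeping forever the action in force at $\tau_1$ costs nothing after $\tau_1$. Together with (3.1), this gives $V(\mu)=V^b$.

Now let $\mathbf u$ be a step control. Then $\alpha$ is a step control and $S^b(\alpha)\le S(\mu,\mathbf u)$. Let $j_t$ be the smallest maximizer of $\alpha_t^j$, and let $\alpha'_t$ be $\alpha_t$ conditioned on $\{j_t\}\times K$. Define $\hat\alpha_t=(j_t,v_t)$, where $v_t$ is the mean of $v$ under $\alpha'_t$. This creates no new switches.

We have $|\alpha_t-\alpha'_t|=2\vartheta_t$. By the forward equation, the laws of the blind chain under $\alpha$ and $\alpha'$ differ at time $t$ by at most $C\int_0^t\vartheta_s\,ds$. Convexity in $v$ therefore gives
$$J^b(\hat\alpha)\le J^b(\alpha')\le J^b(\alpha)+C\int_0^\infty e^{-2t}\vartheta_t\,dt .$$
The claim follows from (3.1) and $J^b(\alpha)\ge V^b$. ∎

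### 3.2. Dependence on the number of actions

Let $2\le m<\infty$, let $E=U=\{1,\dots,m\}$, and let $\mu$ be uniform. Under action $j$, the chain jumps to $j$ at rate $1$ from every other state. The cost is $f(i,j)=\mathbf 1_{\{i=j\}}$.

**Proposition 3.2.** *In this blind model, every ordinary step control with $S^b(\alpha)\le N$ satisfies*
$$J^b(\alpha)-V^b\ge c\min\{1/N,\ m/N^2\}.$$

*Proof.* Under any control, the law $\pi_t$ of the chain solves $\dot\pi=\alpha-\pi$. The expected running cost is thus $\alpha\cdot\pi=\frac12\frac d{dt}|\pi|_2^2+|\pi|_2^2$. Integration by parts yields
$$J^b(\alpha)=\frac1{2m}+2\int_0^\infty e^{-2t}|\pi_t-\mu|_2^2\,dt.\tag{3.2}$$
Taking $\alpha\equiv\mu$ shows that $V^b=1/(2m)$.

An ordinary step control with $S^b\le N$ has $n\le e^2N$ intervals of constancy in $[0,1]$.

Suppose that $n\le m/2$. Choose a set $B$ of $n$ actions containing those used on $[0,1]$. For $t\le1$,
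$$\pi_t(B)-n/m=(1-e^{-t})(1-n/m).$$
By the Cauchy–Schwarz inequality, $|\pi_t-\mu|_2^2\ge(1-e^{-t})^2/(4n)$. The loss is therefore at least $c/n$.

Suppose that $n>m/2$. For every $j$, consider the maximal subintervals of $[0,1]$ on which $j$ is not used. Over all $j$ there are at most $n+m\le3n$ of them, of total length $m-1\ge m/2$. On such an interval, of length $l$, we have $\pi_t(j)=ae^{-t}$ for some $a$. Since $e^t/m$ has slope at least $1/m$,
$$\int(\pi_t(j)-1/m)^2dt\ge e^{-2}\int(a-e^t/m)^2dt\ge\frac{e^{-2}\,l^3}{12m^2}.$$
Convexity gives $\sum l^3\ge(m/2)^3/(3n)^2$. The loss is therefore at least $cm/n^2$. ∎

**Remark 3.1.** The lift of this model has no optimal admissible control, because the integrals in (3.1) and (3.2) cannot both vanish. Theorems 4.4 and 4.6 of [4] would together provide one. The discrepancy arises because the separated problem of [4] averages the post-jump kernel over the relaxed action, as if the sampled action were observed, while the filter uses the averaged rates. A related discontinuity of the filter is pointed out in [1, Remark 5.7]. We do not use the separated problem.

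### 3.3. Dependence on the number of hidden states

Fix an integer $L\ge1$ and put
$$D=4^{L-1},\qquad M=LD,\qquad \ell=1/M,\qquad n_k=4^{L-k}\quad(1\le k\le L).$$
Let $B_k$ be the set of rows of a block diagonal $D\times D$ matrix whose blocks are Sylvester–Hadamard matrices of order $n_k$. Its vectors are orthogonal. Each has $n_k$ entries $\pm1$ and all other entries zero, and
$$\sum_{b\in B_k}bb^{\mathsf T}=n_k\,\mathrm{Id}.$$
Define $x^0=0$ and $x^k=x^{k-1}+\ell\sum_{b\in B_k}b/n_k$. These vectors have $\ell^1$-norm at most $1$. For $b\in B_k$ put $y_b(x)=b\cdot(x-x^{k-1})$, so that $y_b(x^k)=\ell$.

For $0\le v\le\ell$ let
$$\varphi_v(y)=\Big(2-\frac v\ell\Big)y+\frac{v^2}{2\ell},\qquad \varphi=\min_{0\le v\le\ell}\varphi_v .$$
Then $\varphi$ is $C^1$, with $1\le\varphi'\le2$, $\varphi(0)=0$ and $\varphi(\ell)=3\ell/2$. Moreover
$$\varphi_v(y)-\varphi(y)=\frac{(y-v)^2}{2\ell}\qquad(0\le y\le\ell).\tag{3.3}$$
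Finally, define backwards
$$P_L=0,\qquad P_{k-1}=P_k-\varphi(\ell)\sum_{b\in B_k}b,\qquad c_b=\frac{b\cdot P_{k-1}}{n_k}\quad(b\in B_k).$$
We have $\|P_k\|\le\frac32\ell LD=\frac32$, and hence $|c_b|\le\frac32$.

The blind model has actions $u=(k,b,v)$ with $1\le k\le L$, $b\in B_k$ and $v\in[0,\ell]$. There are $M$ pairs $(k,b)$, and we call $k$ the *stage* of the action. The states are an initial state $o$, states $i^\pm$ for $1\le i\le D$, and markers $*_1,\dots,*_L$. Their number is $1+2D+L\le4^L$.

Under $(k,b,v)$ the chain leaves $o$ at rate $2$. With probability $1/2$ it goes to $*_k$. Otherwise it chooses $i$ uniformly in the support of $b$ and goes to $i^+$ or $i^-$ according to the sign of $b_i$. All states other than $o$ are absorbing. With $c(u)=c_b+\varphi_v(y_b(0))$, the cost is given by
$$12f(o,u)=c(u),\qquad 12f(i^\pm,u)=c(u)\pm2\Big(2-\frac v\ell\Big)b_i,\qquad 12f(*_{k'},u)=c(u)+8\cdot\mathbf 1_{\{k'>k\}}.$$
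Since $|c(u)|\le4$, we have $|f|\le1$. The cost is convex in $v$.

**Proposition 3.3.** *If $N\ge M$, every ordinary step control of this blind model with $S^b(\alpha)\le N$ satisfies*
$$J^b(\alpha)-V^b\ge cM/N^2.$$

*Proof.* **Change of time.** Put $\theta=1-e^{-2t}$ and write the control as $u_\theta=(k_\theta,b_\theta,v_\theta)$. Define
$$x(\theta)=\int_0^\theta \frac{b_s}{n_{k_s}}\,ds .$$
The probabilities of $i^+$ and $i^-$ differ by $x_i(\theta)/2$. The probability of $*_k$ is half the $\theta$-time already spent in stage $k$. Hence $24J^b=\mathcal J$, where
$$\mathcal J=\int_0^1\Big[c_{b_\theta}+\varphi_{v_\theta}\big(y_{b_\theta}(x(\theta))\big)+4\int_0^\theta\mathbf 1_{\{k_s>k_\theta\}}\,ds\Big]d\theta .\tag{3.4}$$
A switch at $\theta$ has weight $1-\theta$ in $S^b$. Thus $[0,\frac12]$ is a union of at most $2N$ intervals on which the control is constant. Call them *marked*.

**Sorting the stages.** Formula (3.4) can be written as
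$$\mathcal J=\int_0^1c(u_\theta)\,d\theta+\iint_{s<\theta}\mathcal K(u_s,u_\theta)\,ds\,d\theta,\qquad \mathcal K(u',u)=\Big(2-\frac v\ell\Big)\frac{b\cdot b'}{n_{k'}}+4\cdot\mathbf 1_{\{k'>k\}} .$$
If $k'>k$, then $\mathcal K(u',u)\ge2\ge\mathcal K(u,u')$. Rearrange time in a measure-preserving way so that the stages come in increasing order, keeping the order within each stage. This does not increase $\mathcal J$, and it translates each marked interval. We may therefore assume that the control is sorted, with at most $2N$ marked intervals of total length $\frac12$. The last term of (3.4) now vanishes.

**Potentials.** Put $Q_{L+1}=0$ and
$$Q_k(x)=\sum_{b\in B_k}\int_0^{y_b(x)}\big(c_b+\varphi(y)\big)\,dy .$$
Then $\nabla Q_k(x^{k-1})=P_{k-1}$, $\nabla Q_k(x^k)=P_k$, and $n_k\,\mathrm{Id}\le\nabla^2Q_k\le2n_k\,\mathrm{Id}$. So $Q_k-Q_{k+1}$ has zero gradient at $x^k$, and its Hessian is at least $\frac12n_k\,\mathrm{Id}$ everywhere.

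Let $z^k$ be the position at the end of stage $k$, with $z^0=0$. During stage $k$, the coordinate $y_b$, $b\in B_k$, increases at unit speed while $b$ is used and is otherwise constant. Consequently
$$\mathcal J=-Q_1(0)+\sum_{k=1}^L(Q_k-Q_{k+1})(z^k)+\mathcal T,\qquad \mathcal T=\int_0^1(\varphi_{v_\theta}-\varphi)\big(y_{b_\theta}(x(\theta))\big)\,d\theta\ge0 .$$
Consider the sorted control that uses each pair $(k,b)$ on one interval of length $\ell$, with $v$ equal to the time elapsed in that interval. It has $z^k=x^k$ and $\mathcal T=0$. Its cost $\mathcal J^*$ is at least $24V^b$. For our control, $\mathcal E=\mathcal J-\mathcal J^*$ satisfies
$$\mathcal E\ge\frac14\sum_{k=1}^Ln_k|z^k-x^k|_2^2+\mathcal T.\tag{3.5}$$

**Counting.** If $\mathcal E>1/(144M)$ we are done, because $N\ge M$. Assume the contrary.

During stage $k$, the coordinate $y_b$ runs from $\zeta_b=b\cdot(z^{k-1}-x^{k-1})$ to $\ell+\zeta'_b$, where $\zeta'_b=b\cdot(z^k-x^k)$. By (3.5) and $n_k=n_{k-1}/4$, the sums over all $M$ pairs satisfy
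$$\sum(\zeta'_b)^2\le4\mathcal E,\qquad \sum\zeta_b^2\le\mathcal E .$$
The total time during which the active coordinate lies outside $[0,\ell]$ is thus at most
$$\sum\big(|\zeta_b|+|\zeta'_b|\big)\le3\sqrt{M\mathcal E}\le\tfrac14 .$$
In each marked interval, the times at which the active coordinate lies in $[0,\ell]$ form an interval. The lengths $l_i$ of these intervals add up to at least $\frac14$. On each of them $v$ is constant and $y_b$ has unit speed. By (3.3) and convexity,
$$\mathcal E\ge\mathcal T\ge\sum_i\frac{l_i^3}{24\ell}\ge\frac M{24}\cdot\frac{(1/4)^3}{(2N)^2}=\frac M{6144N^2}.\qquad∎$$

## 4. Upper bounds

Only Assumption 2.1 is used in this section. A change of the time unit and an increasing affine change of $f$ leave $S$ unchanged and rescale the loss. We may thus assume
$$\beta+2\Lambda=1,\qquad 0\le f\le\beta,$$
so that all costs lie in $[0,1]$. Constants now depend only on this normalized $\beta$.

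### 4.1. The problem between two observed jumps

Fix a level set $E$ of $h$ and a Borel function $q:(0,\infty)\times I\to[0,1]$, which will represent the cost after leaving $E$. A *mode* is a pair $a=(u,r)\in U\times(0,\infty)$. For $x\in E$ put
$$A_ap(x)=\int_Ep(z)\,\lambda(x,u,dz)-\big(\beta+\lambda(x,u,I)\big)p(x),$$
$$g_a(x)=f(x,u)+\int_{I\setminus E}q(r,z)\,\lambda(x,u,dz).$$
For $s\ge0$ the operator $e^{sA_a}$ is positive, and
$$\|A_a\|\le1,\qquad \|e^{sA_a}\|\le e^{-\beta s},\qquad \|A_ap+g_a\|\le1\quad\text{if }0\le p\le1 .\tag{4.1}$$
The affine maps $T_a^sp=e^{sA_a}p+\int_0^se^{tA_a}g_a\,dt$, $s\in\mathbb R$, form a group.

A *mixed plan* is a Borel family $(\alpha_t)$ of probability measures on modes. Let $p_t(x)\in[0,1]$ be its discounted cost from time $t$ and state $x$ until exit from $E$, where an exit to $z$ under $(u,r)$ costs $q(r,z)$. The backward equation reads
$$p_s=p_t+\int_s^t\!\!\int(A_ap_{t'}+g_a)\,\alpha_{t'}(da)\,dt' .\tag{4.2}$$

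A *plan* is a sequence $w=(a_k,s_k)_{k\ge1}$ of modes and durations $s_k\ge0$, with $\sum_ke^{-\beta(s_1+\dots+s_k)}<\infty$. We regard it as the mixed plan that uses these modes in succession. Write $p^w=p_0$, and let $\Phi(s,t)$ be the chronological product of the exponentials $e^{s'A_a}$ used between times $s$ and $t$. The expected discounted number of pieces started before exit is
$$n^w=\sum_{k\ge0}\Phi(0,s_1+\dots+s_k)\mathbf 1 .$$
For $\kappa>0$ and a finite measure $\rho\ge0$ on $E$, define
$$W_0(\rho)=\inf_{\text{mixed plans}}\rho p_0,\qquad W_\kappa(\rho)=\inf_{w}\rho(p^w+\kappa n^w),\qquad \Gamma_\kappa=\sup_{\rho\in\mathcal P(E)}(W_\kappa-W_0)(\rho).$$

**Proposition 4.1.** *Suppose that $\Gamma_\kappa<\varepsilon$ for every $E$ and $q$. For each $\mu$ and each admissible $\mathbf u$, there is an ordinary step control $\mathbf u'$ with*
$$J(\mu,\mathbf u')+\kappa S(\mu,\mathbf u')\le J(\mu,\mathbf u)+(1+\Lambda/\beta)\,\varepsilon .$$

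*Proof.* Starting from $\mathbf u^0=\mathbf u$, we construct controls $\mathbf u^n$ such that $\mathbf u^{n+1}=\mathbf u^n$ up to $\tau_n$.

Let $\mathsf h$ be an observed history up to $\tau_n<\infty$ under $\mathbf u^n$. Let $\rho_{\mathsf h}$ be a Borel version of the conditional law of $X_{\tau_n}$. Almost surely it is carried by $E=h^{-1}(Y_{\tau_n})$. For $z\notin E$, let $q_{\mathsf h}(r,z)$ be the cost of following $\mathbf u^n$ after a next observed jump at time $\tau_n+r$ to the hidden state $z$, discounted to that time. Set $q_{\mathsf h}(r,z)=0$ for $z\in E$.

The control $\mathbf u^n$ defines a mixed plan, whose second coordinate $r$ is the time elapsed since $\tau_n$. Its conditional cost after $\tau_n$ is $e^{-\beta\tau_n}\rho_{\mathsf h}p_0$. By hypothesis, some plan satisfies
$$\rho_{\mathsf h}(p^w+\kappa n^w)\le\rho_{\mathsf h}p_0+\varepsilon .\tag{4.3}$$
Both sides are Borel in $(\mathsf h,w)$, being given by convergent series of iterated integrals of Borel kernels. By the Jankov–von Neumann theorem [2, Proposition 7.49], a Borel subset of a product of Borel spaces has a universally measurable selector on its projection. After a change on a null set, we obtain a Borel map $\mathsf h\mapsto w_{\mathsf h}$ that satisfies (4.3) almost surely.

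After $\tau_n$, let $\mathbf u^{n+1}$ apply the actions of $w_{\mathsf h}$ for the prescribed durations. Suppose that the next observed jump occurs under mode $(u,r)$. From then on, let $\mathbf u^{n+1}$ act as $\mathbf u^n$ would have acted had that jump occurred at $\tau_n+r$, with the same observed value and with all later times shifted accordingly. This control is admissible. By time homogeneity, its conditional cost after $\tau_n$ is $e^{-\beta\tau_n}\rho_{\mathsf h}p^{w_{\mathsf h}}$.

Put $S_n=\mathrm E[e^{-\beta\tau_n}\rho_{\mathsf h}n^{w_{\mathsf h}}]$. Then
$$J(\mu,\mathbf u^{n+1})+\kappa S_n\le J(\mu,\mathbf u^n)+\varepsilon\,\mathrm Ee^{-\beta\tau_n},\qquad \mathrm Ee^{-\beta\tau_n}\le\Big(\frac\Lambda{\Lambda+\beta}\Big)^n .$$
Let $\mathbf u'$ agree with $\mathbf u^n$ up to $\tau_n$ for every $n$. It is an ordinary step control with $S(\mu,\mathbf u')\le\sum_nS_n$, and $J(\mu,\mathbf u^n)\to J(\mu,\mathbf u')$. Summing over $n$ proves the claim. ∎

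### 4.2. Arbitrary level sets

For $0<\Delta\le1$ and $\rho\in\mathcal P(E)$, let $v_\Delta(\rho)$ be the infimum of $\rho p^w$ over plans with all durations equal to $\Delta$. Such plans have $n^w\le C/\Delta$.

**Lemma 4.2.** *We have $v_\Delta\le W_0+C\Delta$. Hence $W_0(\rho)=\inf_w\rho p^w$ and $\Gamma_\kappa\le C(\Delta+\kappa/\Delta)$.*

*Proof.* Given a mixed plan, draw independent modes $a_k$ with laws $\Delta^{-1}\int_{(k-1)\Delta}^{k\Delta}\alpha_t\,dt$, and hold each for time $\Delta$. For this random plan $w$,
$$p^w-p_0=\sum_{k\ge1}e^{\Delta A_{a_1}}\cdots e^{\Delta A_{a_{k-1}}}\big(T^\Delta_{a_k}p_{k\Delta}-p_{(k-1)\Delta}\big).$$
By (4.1) and (4.2), the expectation of the last factor has norm at most $\Delta^2$. Independence gives $\mathrm E\rho p^w-\rho p_0\le\Delta^2/(1-e^{-\beta\Delta})\le C\Delta$. ∎

**Lemma 4.3.** *If the operators $A_a$ take at most $m<\infty$ values, then $v_\Delta\le W_0+Cm\Delta^2$. Hence $\Gamma_\kappa\le C(m\Delta^2+\kappa/\Delta)$.*

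*Proof.* Fix one of the operators, $A$, and a plan in which all pieces with operator $A$ have duration $\Delta$. We claim that these durations can be changed to $0$ or $2\Delta$, leaving the other pieces as they are, so that $\rho p^w$ increases by at most $C\Delta^2$.

Applying the claim to each operator in turn gives $v_{2\Delta}\le v_\Delta+Cm\Delta^2$ for $\Delta\le\frac12$. The lemma then follows by summing over dyadic scales and using Lemma 4.2.

To prove the claim, take independent uniform variables $\epsilon_k\in\{-1,1\}$ and $\chi_k\in\{0,1\}$. Set
$$R_0=0,\qquad R_{2k-1}=\epsilon_k,\qquad R_{2k}=\chi_k(\epsilon_k+\epsilon_{k+1})\qquad(k\ge1).$$
For $j\ge1$ we have
$$R_j-R_{j-1}=\pm1,\qquad |R_j|\le2,\qquad \mathrm ER_j=0,\qquad \mathrm ER_j^2=1.$$
Moreover $(R_{j-1},R_j)$ is independent of $(R_1,\dots,R_{j-4})$.

Let the $j$-th piece with operator $A$ have mode $a_j$ and start at time $t_j\ge(j-1)\Delta$. Give it the new duration $(1+R_j-R_{j-1})\Delta$. Below, $p_t$ and $\Phi$ refer to the old plan. Let $\rho'_j$ be the image of $\rho$ under the new plan up to the start of this piece, and put $\sigma_j=\rho'_je^{-R_{j-1}\Delta A}$. Then $|\sigma_j|\le Ce^{-\beta t_j}$, and $\sigma_j$ depends only on $R_1,\dots,R_{j-1}$.

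Changing the durations one at a time, we find that the cost increases by
$$\sum_j\sigma_jD_jb_j,\qquad\text{where}\quad D_j=\int_{R_{j-1}\Delta}^{R_j\Delta}e^{sA}\,ds,\quad b_j=Ap_{t_j}+g_{a_j}.\tag{4.4}$$
Here $\|b_j\|\le1$ and $\|D_j\|\le C\Delta$. Taylor expansion and the moments of $R_j$ give $\|\mathrm ED_1\|\le C\Delta^2$, and $\|\mathrm ED_j\|\le C\Delta^3$ for $j\ge2$.

Next,
$$\sigma_{j+1}=\sigma_je^{R_j\Delta A}\,\Phi(t_j,t_{j+1})\,e^{-R_j\Delta A},\qquad \|\Phi(t_j,t_{j+1})-\mathrm{Id}\|\le\min\{2,t_{j+1}-t_j\}.$$
Thus $r_j=\sigma_{j+1}-\sigma_j\Phi(t_j,t_{j+1})$ satisfies
$$\sum_j|r_j|\le C\Delta\sum_je^{-\beta t_j}\min\{1,t_{j+1}-t_j\}\le C\Delta .$$
With $i=\max\{1,j-3\}$, write
$$\sigma_j=\sigma_i\Phi(t_i,t_j)+\sum_{l=i}^{j-1}r_l\,\Phi(t_{l+1},t_j).$$
Each $r_l$ occurs for at most three values of $j$, so these terms contribute at most $C\Delta^2$ to (4.4). The first term is independent of $D_j$. Its expected contribution is at most
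$$C\sum_je^{-\beta t_j}\|\mathrm ED_j\|\le C\Delta^2 .$$
Some realization of the new plan therefore satisfies the claim. ∎

### 4.3. Finite level sets

**Lemma 4.4.** *If $E$ has $d<\infty$ points, $n\ge d$ and $0<\kappa\le n^{-2}$, then*
$$\Gamma_\kappa\le C\Big(\frac{1+\log d!}{n^2}+\kappa n\Big).$$

*Proof.* Write $\varepsilon=n^{-2}$, $W=W_\kappa$ and $\Gamma=\Gamma_\kappa$. Lemma 4.2 gives $0\le\Gamma\le C_0/n$. We work with pairs $(\xi,\eta)$ of a row vector and a column vector in $\mathbb R^d$. For each mode, the maps
$$\Psi_a^s(\xi,\eta)=(\xi e^{sA_a},\,T_a^{-s}\eta)$$
preserve Lebesgue measure on $\mathbb R^{2d}$.

**An almost monotone function.** For $\sigma\ge0$ put
$$W^a(\sigma)=\inf_{s\ge0}\big[\sigma T_a^s0+W(\sigma e^{sA_a})\big].$$
Placing one more piece in front of a plan shows that $W^a(\sigma)\le W(\sigma)\le W^a(\sigma)+\kappa|\sigma|$. The semigroup property gives $W^a(\sigma)\le\sigma T_a^s0+W^a(\sigma e^{sA_a})$ for $s\ge0$.

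Define
$$\Theta(\xi,\eta)=\sup\big\{W(\sigma)-\sigma\eta:\ \sigma\ge0,\ |\sigma|\le1,\ |\sigma-\xi|\le1/n\big\},$$
and define $\Theta^a$ in the same way from $W^a$. Both functions are upper semicontinuous, since $W$ and $W^a$ are infima of linear functions. They are finite exactly when $\xi$ lies in a fixed compact subset of $\{|\xi|\le2\}$, and equal $-\infty$ elsewhere.

For $s\ge0$, the operator $e^{sA_a}$ is a positive contraction, and $\sigma e^{sA_a}T_a^{-s}\eta=\sigma\eta-\sigma T_a^s0$. It follows that
$$\Theta^a\le\Theta\le\Theta^a+\kappa,\qquad \Theta^a\circ\Psi_a^s\ge\Theta^a\quad(s\ge0).\tag{4.5}$$

**The partition function.** Fix $\rho\in\mathcal P(E)$ and a plan, with cost vectors $p_t$. For $0\le t\le1$ let $\Phi_t=\Phi(0,t)$, so that $\|\Phi_t\|\le1$ and $\|\Phi_t^{-1}\|\le3$. Introduce the coordinates
$$\delta=\xi\Phi_t^{-1}-\rho,\qquad \gamma=\Phi_t(\eta-p_t),$$
which have Jacobian $1$. Put
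$$H_t(\xi,\eta)=\xi(\eta-p_t)-\frac{(C_0+1)|\delta|+4\|\gamma\|}n,\qquad Z(t)=\int e^{(\Theta+H_t)/\varepsilon}\,d\xi\,d\eta .$$
With $\sigma$ ranging over the same set as before,
$$\Theta+H_t=\sup_\sigma\big[W(\sigma)-\sigma p_t+(\xi-\sigma)\Phi_t^{-1}\gamma\big]-\frac{(C_0+1)|\delta|+4\|\gamma\|}n .\tag{4.6}$$
The supremum is $(3/n)$-Lipschitz in $\gamma$, and the same holds with $\Theta^a$ and $W^a$. The integrands therefore decay exponentially in $\eta$, uniformly in $t$. Thus $Z$ is positive, finite and Lipschitz, and dominated convergence justifies the differentiations below.

**The derivative of $Z$.** Fix $t\in(0,1)$ in the interior of a piece with mode $a$. Let $Z_a$ be the total mass of the density $e^{(\Theta^a+H_t)/\varepsilon}$, and let $\langle\cdot\rangle$ denote the average with respect to the normalized density.

Condition on $\xi$ and on the direction of $\gamma$. By (4.6), the density of $r=\|\gamma\|$ is then $r^{d-1}e^{-nr}$ times a non-increasing function. Hence
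$$\langle\|\gamma\|^2\rangle\le d(d+1)/n^2\le2.$$

Put $b=A_ap_t+g_a=-\dot p_t$ and $y=\xi b$. At fixed $(\xi,\eta)$ with $|\xi|\le2$, we have $|\dot\delta|\le6$ and $\|\dot\gamma\|\le3\|\gamma\|+1$. Norms are differentiable almost everywhere, so almost everywhere
$$\dot H_t=y+\mathcal R,\qquad\text{with}\quad \langle\mathcal R^2\rangle^{1/2}\le C/n .\tag{4.7}$$

For small $s>0$, the identities $\Phi_{t+s}=\Phi_te^{sA_a}$ and $p_{t+s}=T_a^{-s}p_t$ give $H_{t+s}\circ\Psi_a^s=H_t$. Let $\psi\ge0$ be Lipschitz on $\mathbb R$. Change variables by $\Psi_a^s$, use (4.5), and note that $|\xi e^{sA_a}b-\xi b|\le2s$ when $|\xi|\le2$. This yields
$$\int\psi(y)\,e^{(\Theta^a+H_{t+s})/\varepsilon}\ge\int\big(\psi(y)-2s\operatorname{Lip}\psi\big)\,e^{(\Theta^a+H_t)/\varepsilon}.$$
Differentiation at $s=0$ gives
$$\langle\psi(y)\dot H_t\rangle\ge-2\varepsilon\operatorname{Lip}\psi .$$
The choice $\psi=1$ shows that $\langle\dot H_t\rangle\ge0$. The choice $\psi(y)=y^-$, together with (4.7), shows that
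$$\langle(y^-)^2\rangle\le2\varepsilon+\frac Cn\langle(y^-)^2\rangle^{1/2}.$$
Hence $\langle y^-\rangle\le C/n$, and then $\langle(\dot H_t)^-\rangle\le C/n$.

By (4.5) and $\kappa\le\varepsilon$, we have $1\le e^{(\Theta-\Theta^a)/\varepsilon}\le1+2\kappa/\varepsilon$. Therefore
$$\varepsilon\dot Z(t)=Z_a\big\langle e^{(\Theta-\Theta^a)/\varepsilon}\dot H_t\big\rangle\ge Z_a\Big(\langle\dot H_t\rangle-\frac{2\kappa}\varepsilon\langle(\dot H_t)^-\rangle\Big)\ge-C\kappa n\,Z(t).$$
Integration gives
$$\varepsilon\log Z(0)\le\varepsilon\log Z(1)+C\kappa n.\tag{4.8}$$

**The endpoints.** Let $\mathsf v$ be the volume of $\{|\delta|\le1/n,\ \|\gamma\|\le1/n\}$. At $t=0$ we may take $\sigma=\rho$ in (4.6) on this set. Thus
$$\varepsilon\log Z(0)\ge W(\rho)-\rho p_0-(C_0+6)\varepsilon+\varepsilon\log\mathsf v .$$

At $t=1$, every $\sigma$ in (4.6) satisfies $|\sigma|\le e^{-\beta}+|\delta|+1/n$. Since $p_1$ is the cost vector of a plan, also $W(\sigma)-\sigma p_1\le\Gamma|\sigma|$. Using $\Gamma\le C_0/n$, we get
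$$\Theta+H_1\le e^{-\beta}\Gamma+C_0\varepsilon-(|\delta|+\|\gamma\|)/n .$$
For any norm on $\mathbb R^d$, the integral of $e^{-n|x|}$ is $d!$ times the volume of the ball of radius $1/n$. Hence
$$\varepsilon\log Z(1)\le e^{-\beta}\Gamma+C_0\varepsilon+2\varepsilon\log d!+\varepsilon\log\mathsf v .$$

The terms $\varepsilon\log\mathsf v$ cancel in (4.8). Taking the supremum over plans and over $\rho$, and using Lemma 4.2, we obtain
$$\Gamma\le e^{-\beta}\Gamma+C\varepsilon(1+\log d!)+C\kappa n .\qquad∎$$

**Theorem 4.5.** *Under Assumption 2.1, every model of size $(m,d)$ satisfies*
$$\mathcal L_N(\mu)\le C\,\frac{C_f}\beta\,\mathsf e(N)\qquad\text{for all }\mu\in\mathcal P(I),\ N\ge1,$$
*where $\mathsf e$ is given by (1.2) and $C$ depends only on $\Lambda/\beta$.*

*Proof.* The normalization of this section divides the loss by $2C_f/\beta$, so it suffices to treat normalized data.

For $n\ge2$ put $\kappa=\mathsf e(n)/n\le n^{-2}$. According to which term attains the minimum in $\mathsf e(n)$, apply Lemma 4.2 or Lemma 4.3 with $\Delta=1/n$, or Lemma 4.4. In the last case $n\ge\max\{2,d\log d\}\ge d$, as required. In every case $\Gamma_\kappa\le C\,\mathsf e(n)$, uniformly in $E$ and $q$.

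Apply Proposition 4.1 to a control whose cost is within $\mathsf e(n)$ of $V(\mu)$. We obtain an ordinary step control with
$$\big(J-V(\mu)\big)+\kappa S\le C_1\,\mathsf e(n),\qquad C_1\ge1.$$
Both terms on the left are nonnegative, so $S\le C_1n$. If $N\ge2C_1$, choose $n=N/C_1$ and use $\mathsf e(n)\le C_1^2\,\mathsf e(N)$. If $N<2C_1$, a constant control suffices, because its loss is at most $1$ and $\mathsf e(N)\ge N^{-2}$. ∎

## 5. The worst-case loss

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $2\le m,d\le\infty$ and $N\ge1$,*
$$c\,\mathsf e(N)\le\sup\mathcal L_N^{\rm rel}(\mu)\le\sup\mathcal L_N(\mu)\le C\,\mathsf e(N),\qquad \mathsf e(N)=\min\Big\{\frac1N,\frac m{N^2},\frac{d\log d}{N^2}\Big\}.$$
*The suprema run over all models in $\mathcal C(m,d)$ and all initial laws. Models with finitely many states suffice for the lower bound.*

*Proof.* The upper bound is Theorem 4.5.

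If $d<4$, take the lift of the model of Section 3.2 with two actions. Lemma 3.1 and Proposition 3.2 give $\mathcal L_N^{\rm rel}(\mu)\ge c/N^2$, which is enough.

If $d\ge4$, put $M_L=L4^{L-1}$. Let $L\ge1$ be the largest integer with $4^L\le d$ and $M_L\le\min\{m,N\}$. By maximality, either $d<4^{L+1}$, in which case $d\log d\le45M_L$, or $\min\{m,N\}<M_{L+1}\le8M_L$. In both cases $M_L/N^2\ge\mathsf e(N)/45$. The lift of the model of Section 3.3 belongs to $\mathcal C(m,d)$. Lemma 3.1 and Proposition 3.3 give $\mathcal L_N^{\rm rel}(\mu)\ge cM_L/N^2$. ∎

For $m=d=\infty$ these examples grow with $N$. The next theorem shows that one fixed model already excludes every better rate.

**Theorem 5.2.** *There is a model in $\mathcal C(\infty,\infty)$, with countable state space and satisfying the continuity hypotheses of [4], that has the following property. For every positive function $\omega$ with $\omega(N)\to0$, there is an initial law $\mu$ such that*
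$$\mathcal L_N^{\rm rel}(\mu)\ge\omega(N)/N\qquad\text{for all sufficiently large }N.$$

*Proof.* For $k\ge1$, take the lift of the model of Section 3.2 with $2^k$ actions. Its running cost $f$ takes values in $\{0,1\}$. Add a hidden bit, initially $0$, which is reset to $f(X_{t-},u)$ at rate $1$. Use this bit as the new running cost. Its mean $z_t$ solves $\dot z_t=\bar f_t-z_t$, where $\bar f_t$ is the old expected running cost. The cost of every control is therefore halved. Jump rates are at most $3$. Call the initial law $\mu_k$.

Form the disjoint union of these models, with the discrete metric and with $k$ observed. Let $U=\{0,1\}^{\mathbb N}$, the $k$-th model reading only the first $k$ digits. At each state the rates are locally constant in $u$, and the cost does not depend on $u$. So the continuity hypotheses hold.

Let $\mu=\sum_kw_k\mu_k$ with positive weights, and put $t_N=\sum_{2^k\ge N}w_k$. Since $k$ is observed, $V(\mu)=\sum_kw_kV(\mu_k)$. Consider a step control with $S(\mu,\mathbf u)\le N$, and put $S_k=S(\mu_k,\mathbf u)$, so that $\sum_kw_kS_k\le N$.

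For $2^k\ge N$, Lemma 3.1 and Proposition 3.2 bound its loss under $\mu_k$ from below by
$$c\min\{1/S_k,\ N/S_k^2\}\ge cN/(N+S_k)^2 .$$
Jensen's inequality gives
$$J(\mu,\mathbf u)-V(\mu)\ge\frac{c\,t_NN}{(N+N/t_N)^2}\ge\frac{c\,t_N^3}{4N}.$$
The tails of a probability sequence can tend to zero arbitrarily slowly. We may therefore choose $(w_k)$ so that $ct_N^3/4\ge\omega(N)$ for all large $N$. ∎

**Remark 5.1.** The parameter $m$ counts rate transition measures, and the cost may depend on further components of the action. Proposition 3.3 uses this freedom. If $U$ itself has at most $m$ points and $d\ge m$, then Lemma 3.1, Proposition 3.2 and Theorem 4.5 give the worst-case order $\min\{1/N,m/N^2\}$. When $U$ has at most $m$ points and $d<m$, they determine it up to a factor $\log d$. We leave the exact order in that case open.
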